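# A Short Proof of Convergence for Finite-Dimensional BFRY Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

The Stable Process (SP), Generalized Gamma Process (GGP) and Stable-Beta Process (SBP) are standard priors for data with power law behavior. Lee, James and Choi showed that each is a limit of finite-dimensional BFRY processes, which have $K$ i.i.d. jumps with an explicit density. Their proof evaluates a Laplace functional and matches its limit with the Lévy-Khintchine formula. We give one short argument for all three processes that avoids this formula. Deleting atoms of the limit process at random leaves a BFRY process with a Poisson number of atoms, and an elementary inequality shows that this number can be replaced by $K$. The argument also yields an explicit error bound.

## 1 Introduction

A completely random measure (CRM) used as a Bayesian nonparametric prior typically has infinitely many atoms. For inference it is convenient to replace it by a measure $\mu_K=\sum_{k=1}^K J_k\delta_{V_k}$ with i.i.d. jumps. Lee, James and Choi [1, Theorem 2] constructed such measures for the SP, GGP and SBP from BFRY random variables, and proved that their Laplace functionals converge. More general approximation theorems were later given by Lee, Miscouridou and Caron [2, Proposition 3.1] and by Nguyen et al. [3, Theorem 3.2].

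The shortest proof we know for the BFRY case is the original one. It writes the Laplace functional of $\mu_K$ as $(1-a_K/K)^K$, where $a_K$ is a double integral. It passes to the limit inside that integral and then in the $K$th power, and identifies the result by the Lévy-Khintchine formula. This is carried out for the SP, and the other two cases are indicated briefly.

We instead compare $\mu_K$ with a part of the limit measure itself. The BFRY density is proportional to the Lévy density times a factor $1-e^{-\lambda s}$, which can be read as the probability of keeping an atom of size $s$. The kept atoms exhaust the limit measure as $K\to\infty$. They are also i.i.d. with exactly the law of the atoms of $\mu_K$, so only their number needs adjusting. We never have to compute the Laplace functional of the limit.

The ingredients have a history. The factor $1-e^{-\lambda s}$ arises in the size-biased sampling of Perman, Pitman and Yor [4]. Its connection with finite-dimensional BFRY processes is due to [2], the closest earlier work, where the i.i.d. approximation is motivated by stopping a sequence of arrivals after $K$ atoms. Truncations with a Poisson number of i.i.d. jumps are used in [5]. Exchanging a fixed sample size for a Poisson one is the classical device of Poissonization [6]. Our contribution is to combine these ideas into a direct proof.

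## 2 Background

### 2.1 Poisson processes and completely random measures

Let $H$ be a probability measure on a measurable space $\Omega$. We write $\mu\sim\mathrm{CRM}(\rho,H)$ when $\mu=\sum_i s_i\delta_{\omega_i}$ and the points $(s_i,\omega_i)$ form a Poisson process with intensity $\rho(ds)H(d\omega)$. The Laplace functional of a random measure is

$$
\mathcal L_\mu(f):=\mathbb E[e^{-\mu(f)}],\qquad \mu(f):=\int f\,d\mu,
$$

for measurable $f\ge0$. Signed $f$ are treated in the supplementary material.

It is immediate from the definition that restricting a Poisson process to a measurable set, or forgetting a coordinate of its points, gives a Poisson process with the restricted or marginal intensity. The only other fact we need for the main proof is the usual construction of a finite Poisson process.

**Theorem 1.** *([7, Chapter 3]) Let $P$ be a probability measure and $0<z<\infty$. A Poisson process with intensity $zP$ has the law of $\sum_{k=1}^N\delta_{X_k}$, where the $X_k$ are i.i.d. with law $P$ and $N\sim\mathrm{Poisson}(z)$ is independent of them.*

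### 2.2 Stable and related processes

Fix $\theta>0$, $0<\alpha<1$ and $\tau\ge0$, and put

$$
\rho_\tau(ds):=\frac{\theta}{\Gamma(1-\alpha)}s^{-\alpha-1}e^{-\tau s}ds,\qquad s>0. \tag{1}
$$

Then $\mathrm{CRM}(\rho_\tau,H)$ is $\mathrm{GGP}(\theta,\alpha,\tau,H)$, and the case $\tau=0$ is $\mathrm{SP}(\theta,\alpha,H)$. The process $\mathrm{SBP}(\gamma,\alpha,0,H)$ is the CRM with Lévy measure

$$
\frac{\gamma}{\Gamma(1-\alpha)\Gamma(\alpha)}x^{-\alpha-1}(1-x)^{\alpha-1}dx,\qquad 0<x<1. \tag{2}
$$

The substitution $x=s/(1+s)$ turns $s^{-\alpha-1}ds$ into $x^{-\alpha-1}(1-x)^{\alpha-1}dx$. Applied to the jumps of $\mathrm{SP}(\theta,\alpha,H)$, it therefore produces $\mathrm{SBP}(\theta\Gamma(\alpha),\alpha,0,H)$.

### 2.3 BFRY distributions

For $c>0$, the law $\mathrm{BFRY}(c,\tau,\alpha)$ has density proportional to $s^{-\alpha-1}e^{-\tau s}(1-e^{-(\alpha/c)^{1/\alpha}s})$. When $\tau=0$ it is written $\mathrm{BFRY}(c,\alpha)$. Thus $\mathrm{BFRY}(\theta/K,\tau,\alpha)$ is the law

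$$
Q_K(ds)=\frac{p_K(s)\rho_\tau(ds)}{z_K},\qquad p_K(s):=1-e^{-\lambda_Ks},\qquad \lambda_K:=(\alpha K/\theta)^{1/\alpha}. \tag{3}
$$

Writing $e^{-\tau s}p_K(s)=\int_\tau^{\tau+\lambda_K}se^{-ts}dt$ and integrating first in $s$ gives the normalizing constant,

$$
z_K=\theta\int_\tau^{\tau+\lambda_K}t^{\alpha-1}dt=\frac\theta\alpha\{(\tau+\lambda_K)^\alpha-\tau^\alpha\}.
$$

Since $\lambda_K^\alpha\le(\tau+\lambda_K)^\alpha\le\tau^\alpha+\lambda_K^\alpha$, we have

$$
K-\theta\tau^\alpha/\alpha\le z_K\le K. \tag{4}
$$

## 3 Main Contributions

### 3.1 A motivating example

Consider the beta process with Lévy measure $\theta s^{-1}ds$ on $(0,1)$. Keep each atom of size $s$ with probability $s^{\theta/K}$, a kernel that appears in [2, Section 4.4]. The kept jumps have intensity $\theta s^{\theta/K-1}ds$, which is $K$ times the $\mathrm{Beta}(\theta/K,1)$ law. By Theorem 1, what remains is the familiar finite-dimensional beta process, except that it has $\mathrm{Poisson}(K)$ atoms instead of $K$.

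As $K$ grows, the probability of keeping any given atom increases to one, and the relative fluctuation of the count tends to zero. The proof below rests on the same two observations.

### 3.2 Convergence of finite-dimensional BFRY processes

**Theorem 2.** *(Lee, James and Choi [1]) Let $S_1,\dots,S_K$ be i.i.d. $\mathrm{BFRY}(\theta/K,\tau,\alpha)$ and, independently, let $V_1,\dots,V_K$ be i.i.d. $H$. Put $\mu_K=\sum_{k=1}^Kh(S_k)\delta_{V_k}$, and suppose that one of the following holds:*

*(i) $\tau=0$, $h(s)=s$ and $\mu\sim\mathrm{SP}(\theta,\alpha,H)$.*

*(ii) $\tau>0$, $h(s)=s$ and $\mu\sim\mathrm{GGP}(\theta,\alpha,\tau,H)$.*

*(iii) $\tau=0$, $h(s)=s/(1+s)$ and $\mu\sim\mathrm{SBP}(\theta\Gamma(\alpha),\alpha,0,H)$.*

*Then $\mathcal L_{\mu_K}(f)\to\mathcal L_\mu(f)$ as $K\to\infty$, for every measurable $f\ge0$.*

*Proof.* Let $\{(s_i,\omega_i,u_i)\}$ be a Poisson process on $(0,\infty)\times\Omega\times(0,1)$ with intensity $\rho_\tau(ds)H(d\omega)du$. Realize $\mu$ and its kept part as

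$$
\mu=\sum_ih(s_i)\delta_{\omega_i},\qquad \nu_K:=\sum_{i:\,u_i<p_K(s_i)}h(s_i)\delta_{\omega_i}.
$$

Since $p_K\uparrow1$, we have $\nu_K(f)\uparrow\mu(f)$, and so $\mathcal L_{\nu_K}(f)\to\mathcal L_\mu(f)$ by bounded convergence.

By (3), the kept pairs $(s_i,\omega_i)$ form a Poisson process with intensity $z_K\,Q_K\otimes H$. In law they are therefore $N\sim\mathrm{Poisson}(z_K)$ independent copies of $(S_1,V_1)$. With $q:=\mathbb E[e^{-h(S_1)f(V_1)}]\in[0,1]$, this gives $\mathcal L_{\nu_K}(f)=\mathbb E[q^N]$, while $\mathcal L_{\mu_K}(f)=q^K$.

For integers $0\le m<n$, the $n$ numbers $q^j(1-q)$, $0\le j<n$, are nonincreasing and have sum at most one. The last $n-m$ of them add up to $q^m-q^n$, so $0\le q^m-q^n\le(n-m)/n$. Hence, using $\mathrm{Var}(N)=z_K$ and (4),

$$
|\mathcal L_{\nu_K}(f)-\mathcal L_{\mu_K}(f)|\le\frac{\mathbb E|N-K|}{K}\le\frac{\sqrt{z_K}+|z_K-K|}{K}\longrightarrow0. \tag{5}
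$$

$\square$

No boundedness or integrability of $f$ was used, and $\mu(f)$ may be infinite.

Part (iii) is printed in [1] without the factor $\Gamma(\alpha)$. Section 2.2 shows that the factor is needed under the normalization (2), which is the one used there. To obtain $\mathrm{SBP}(\theta,\alpha,0,H)$, run the construction with $\theta/\Gamma(\alpha)$ in place of $\theta$.

**Corollary 1.** *In all three cases, for every $K\ge1$ and measurable $f\ge0$,*

$$
|\mathcal L_{\mu_K}(f)-\mathcal L_\mu(f)|\le\frac1{\sqrt K}+\frac{\theta\tau^\alpha}{\alpha K}+\theta\Big(\frac{\alpha K}{\theta}\Big)^{1-1/\alpha}\int f\,dH. \tag{6}
$$

*Proof.* The first two terms come from (4) and (5). As $h(s)\le s$, the nonnegative difference $e^{-\nu_K(f)}-e^{-\mu(f)}$ is at most the sum of $s_if(\omega_i)$ over the deleted points. The mean of that sum is

$$
\int f\,dH\int_0^\infty se^{-\lambda_Ks}\rho_\tau(ds)=\theta(\tau+\lambda_K)^{\alpha-1}\int f\,dH,
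$$

which is at most the third term. $\square$

### 3.3 Comparison with the earlier proof

Once the Lévy-Khintchine formula is granted, the proof of case (i) in [1] also takes only a few lines. The saving here is in what must be assumed and checked.

The standard proof of that formula [7, Chapter 3] already consists of Theorem 1 followed by an exhaustion of the Poisson process by finite parts. A proof that quotes the formula thus exhausts the Lévy measure twice, once inside the formula and once to find the limit of $a_K$. It must then take the limit of $(1-a_K/K)^K$, allowing for $a_K\to\infty$ when $f$ is unbounded. Our proof makes the exhaustion once. The formula, the second exhaustion and the limit of powers are all replaced by the bound (5), which does not depend on $f$ or $h$. This is why the three cases need no separate arguments.

The specific form of the BFRY density entered only through $p_K\uparrow1$ and $z_K/K\to1$. The same proof therefore applies to any Lévy measure and any keeping probabilities with these two properties. In particular it covers the beta process of Section 3.1 and the homogeneous case of [2, Proposition 3.1].

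## 4 Conclusion

A finite-dimensional BFRY process whose number of atoms is made Poisson is exactly a thinning of its limit. Together with the inequality $|q^N-q^K|\le|N-K|/K$, this proves convergence to the SP, GGP and SBP in a single argument. We have favored brevity over precision in the error bound (6), and do not claim that its rate is optimal.

---

# Supplementary Material

## 1 Proof of the convergence for signed test functions

The theorem in [1] is stated for arbitrary measurable $f$. We have read this as $f\ge0$, the usual domain of a Laplace functional. For completeness we also treat signed $f=f^+-f^-$. The result below includes every $f$ that is almost surely $\mu$-integrable.

**Theorem 3.** *In the setting of Theorem 2, let $f:\Omega\to\mathbb R$ be measurable. Suppose that $\mu(f^+)<\infty$ almost surely, or that $\mathbb E[e^{\mu(f^-)}]<\infty$. Then $\mathcal L_{\mu_K}(f)\to\mathcal L_\mu(f)$ in $[0,\infty]$.*

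*Proof.* The Poisson points lying over the disjoint sets $\{f>0\}$ and $\{f<0\}$ are independent. Bounded convergence in the first factor and monotone convergence in the second give

$$
\mathcal L_{\nu_K}(f)=\mathbb E[e^{-\nu_K(f^+)}]\,\mathbb E[e^{\nu_K(f^-)}]\longrightarrow\mathbb E[e^{-\mu(f^+)}]\,\mathbb E[e^{\mu(f^-)}]=\mathcal L_\mu(f).
$$

The hypothesis ensures that $\mu(f)$ is defined and that the limiting product is not $0\cdot\infty$. Write the limit as $e^\ell$, with $\ell\in[-\infty,\infty]$.

Let $q_K:=\mathbb E[e^{-h(S_1)f(V_1)}]\in(0,\infty]$. As before, $\mathcal L_{\nu_K}(f)=\mathbb E[q_K^N]=e^{z_K(q_K-1)}$. Since $z_K/K\to1$, it follows that $x_K:=K(q_K-1)\to\ell$. Therefore $\mathcal L_{\mu_K}(f)=(1+x_K/K)^K\to e^\ell$. For infinite $\ell$, the last step follows by comparison with fixed $x$, because $(1+x/K)^K$ is increasing in $x\ge-K$. $\square$

Some condition on signed $f$ is necessary. In case (i), let $H$ be uniform on $(0,1)$, and put $f(\omega)=\omega^{-1/\alpha}$ for $\omega<1/2$ and $f(\omega)=-1$ otherwise. The number of atoms with $s_if(\omega_i)>1$ is Poisson with mean proportional to $\int_0^{1/2}d\omega/\omega=\infty$, whereas $\mu(f^-)\le\mu(\Omega)<\infty$ almost surely. Thus $\mathcal L_\mu(f)=0$. But $q_K\ge\frac12\mathbb E[e^{S_1}]=\infty$, so $\mathcal L_{\mu_K}(f)=\infty$ for every $K$.
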